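# A grouping criterion for contract-based safety verification of stable interconnected systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When invariance assume-guarantee contracts fail to certify an interconnected system, one remedy is to merge subsystems into disjoint groups. This paper determines when groups of bounded size are enough. We consider globally Lipschitz networks that are exponentially input-to-state stable in the maximum norm, with overshoot $M$ and ratio $\nu$ of Lipschitz constant to decay rate. The task is to certify a state bound that is independent of the network size. On a family of graphs of bounded in-degree, bounded groups succeed for all such networks if and only if they can be chosen so that every directed walk crosses their boundaries with arbitrarily small frequency, up to an additive constant. On a periodic lattice this holds exactly when all strongly connected components are finite. The worst-case optimal group size is then $\Theta((\nu\ln(M\nu))^D)$ for large $M$ and $\nu$, where the integer $D$ is computed from the unit cell and can exceed the dimension of the lattice.

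## I. Introduction

Safety verification asks whether the state of a system stays in a prescribed region. Barrier certificates [2] answer this question for systems of moderate dimension. For large interconnections, assume-guarantee contracts (AGCs) [3], [4] split the task: each subsystem promises to stay in a set as long as its neighbors stay in theirs.

Tan, Papachristodoulou and Dimarogonas [1] compute such contracts by sum-of-squares programming and negotiate them between neighbors. Their algorithms are complete, within a class of contracts, for acyclic and for homogeneous systems. A safe system may still have no compatible contracts, and a remark in [1] suggests merging several subsystems into one and trying again. Merging everything removes the benefit of contracts. This leads to our question: *how large must the groups be, and can their size stay bounded as the network grows?*

Several works treat the partition as a design variable. In [5] it is chosen by graph partitioning for Lyapunov analysis, and [6] aggregates the gains in a small-gain condition. Recently, [7] characterized when a contract decomposition is correct under every partition and compared partitions in simulation, and [8] gave sufficient cluster-based stability conditions. Among converse results, [9] shows under regularity assumptions that a given product set is invariant exactly when its factors are robustly invariant, and [10] obtains a necessary small-gain condition for discrete-time networks by relaxing the requirements on individual subsystems. To our knowledge, no earlier work gives a sufficient group size for general stable networks, a matching lower bound, or a description of the graphs on which no size suffices.

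In this work we provide all three for Lipschitz, exponentially input-to-state stable networks of bounded in-degree. We bound the best worst-case certificate from above and below by a count of how often directed walks change group (Propositions 1–3). The lower bounds hold for contract sets of any shape, however they are computed. This characterizes the graph families on which bounded groups suffice (Proposition 4). We then find the optimal group size, up to constant factors, on every periodic lattice (Proposition 5).

Our graph condition resembles hyperfiniteness [11] and its directed analogue [12], which count cut edges in the whole graph, and scattering partitions [13], which concern shortest paths. Here every directed walk matters. For lattices we use the decomposition of periodic graphs from [14], [15] and the idea of skewed tiles from [16]. Lemma 1 rests on the classical idea of a finite propagation speed [17].

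## II. Notation and Preliminaries

*Notation:* $\|\cdot\|$ is the maximum norm and $s^+=\max(s,0)$. A graph $(\mathcal I,\mathcal E)$ is directed and has no loops, and $N(i)=\{j:(j,i)\in\mathcal E\}$. A walk $\pi$ follows edge directions and may repeat edges. Its length is $|\pi|\ge0$. Strongly and weakly connected components are called strong and weak components.

### A. Systems and interconnections

A *network* on a finite graph is a closed-loop system
$$\dot x_i=F_i\big(x_i,(x_j)_{j\in N(i)}\big),\qquad x_i\in\mathbb R^{n_i},\ i\in\mathcal I, \tag{1}$$
with initial set $\{\|x\|\le1\}$. The safe region of *radius* $R$ is $\{\|x\|\le R\}$.

**Definition 1.** Let $M,\nu\ge1$. We call (1) an *$(M,\nu)$-network* if, for some $L>0$, every $F_i$ is globally $L$-Lipschitz and, with $\lambda=L/\nu$, the solutions of $\dot x=F(x)+u$ with continuous $u$ satisfy
$$\|x(t)\|\le Me^{-\lambda t}\|x(0)\|+\frac M\lambda\sup_{s\le t}\|u(s)\|. \tag{2}$$

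This is an exponential form of scalable input-to-state stability [18]. For a linear network, (2) is equivalent to $\|e^{At}\|\le Me^{-\lambda t}$. The class is invariant under time scaling and grows with $M$ and $\nu$. Its members have $F(0)=0$ and are safe with radius $M$, whatever their size.

### B. Groups and invariance contracts

A *grouping* $P$ is a partition of $\mathcal I$. It is a *$k$-grouping* if each group has at most $k$ nodes. An edge is *cut* if its ends lie in different groups.

A group $B$ is treated as one subsystem whose output is its state $x_B$. It obeys (1) for $i\in B$, with $x_j$ replaced by an internal input $w_j$ for $j\notin B$. We write $w=(w_{B'})_{B'\in N(B)}$, where $N(B)$ consists of the other groups with an edge into $B$. The contracts of [1] then take the following form.

**Definition 2.** A *contract* for $B$ is a pair of sets $(\underline W_B,\underline X_B)$ such that every trajectory with $\|x_B(0)\|\le1$ and a continuous input in $\underline W_B$ stays in $\underline X_B$. Contracts for all groups are *compatible* if $\prod_{B'\in N(B)}\underline X_{B'}\subseteq\underline W_B$ for all $B$. The *certified radius* $R(F,P)\in[1,\infty]$ is the infimum of those $R$ for which there are compatible contracts with $\underline X_B\subseteq\{\|x_B\|\le R\}$ for all $B$.

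Compatible contracts imply that the network stays in $\prod_B\underline X_B$; see [3] and [1, Lemma 1].

**Definition 3.** Let $c(\pi)$ count the cut edges of a walk $\pi$, with multiplicity. For $\ell>0$, the *excess* of $P$ is
$$\operatorname{ex}_P(\ell)=\sup_\pi\big(c(\pi)-|\pi|/\ell\big)\in[0,\infty].$$

Thus $\operatorname{ex}_P(\ell)\le C$ means that every walk changes group at most once per $\ell$ steps, with $C$ further changes allowed. On a finite graph the Bellman–Ford algorithm computes the excess.

### C. Problem formulation

Let $\mathscr G$ be a family of finite graphs. Let $k^\star(M,\nu)$ be the least $k$ for which there is $R<\infty$ such that every $(M,\nu)$-network on a graph in $\mathscr G$ has a $k$-grouping with $R(F,P)\le R$. The grouping may depend on the dynamics. If no $k$ works, set $k^\star=\infty$. We consider two problems.

- **(P1)** For a given graph and grouping, bound $R(F,P)$ over all $(M,\nu)$-networks.
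- **(P2)** Decide when $k^\star(M,\nu)$ is finite for all $M,\nu$, and find its growth.

**Assumption 1.** All in-degrees are at most a fixed integer $\Delta\ge1$.

## III. Proposed solutions

Subsections A and B give upper and lower bounds for (P1). Subsection C uses them for (P2). Throughout, let
$$\ell_\star=\nu\ln(M\nu).$$
Informally, a cut can amplify a bound by a power of $M\nu$, and a walk needs about $\ell_\star$ edges to recover that loss.

### A. Contract construction for a given grouping

We first show that stability survives slowly varying weights.

**Lemma 1.** Consider an $(M,\nu)$-network with $L=1$. Let $K=16M^2\nu$ and $\eta=1/(16\nu)$, and let $\rho_i>0$ satisfy $\rho_j\le e^\eta\rho_i$ for every edge $(j,i)$. Suppose that $\dot x=F(x)+u$ on $[0,t_1]$, with $\|x_i(0)\|\le\rho_i$ and $\|u_i(t)\|\le\rho_i$ for all $i,t$. Then $\|x_i(t)\|<K\rho_i$ for all $i$ and all $t\le t_1$.

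*Proof.* Suppose that $t$ is the first time at which $\|x_i(t)\|=K\rho_i$ for some $i$. Let $m_j\in[0,\infty]$ be the length of a shortest walk from $j$ to $i$, so that $\rho_j\le e^{\eta m_j}\rho_i$. Set $T=2\nu\ln(4M)$ and $t_0=(t-T)^+$. Let $x'$ be the solution on $[t_0,t]$ obtained by setting $x_j(t_0)$ and $u_j$ to zero at all nodes with $m_j>8T$.

The remaining nodes have $\rho_j\le4M\rho_i$. If $t_0=0$, then (2) gives
$$\|x'(t)\|\le4M(M+M\nu)\rho_i\le K\rho_i/2.$$
If $t_0>0$, it gives
$$\|x'(t)\|\le4M\big(M(4M)^{-2}K+M\nu\big)\rho_i=K\rho_i/2.$$

To compare $x$ with $x'$, use the seminorm $\|x\|_*=\max_je^{-m_j}\|x_j\|$. Since $m_j\le m_{j'}+1$ for every edge $(j,j')$, the map $F$ is $e$-Lipschitz in this seminorm. The deleted parts of $x(t_0)$ and $u$ have seminorms at most $Ke^{-4T}\rho_i$ and $e^{-4T}\rho_i$. Grönwall's inequality and $e^{-T}\le1/16$ give
$$\|x_i(t)-x_i'(t)\|\le e^{eT}(K+1)e^{-4T}\rho_i\le K\rho_i/8.$$
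Hence $\|x_i(t)\|\le5K\rho_i/8$, a contradiction. ∎

**Proposition 1.** Let $\nu\ge20$. Every $(M,\nu)$-network and every grouping $P$ satisfy
$$R(F,P)\le(M\nu)^{2+2\operatorname{ex}_P(32\ell_\star)}.$$
When the bound is finite, it is certified by boxes that depend only on the graph, $P$, $M$ and $\nu$.

*Proof.* Scale time so that $L=1$, and assume that the excess is finite. Let $E_i\ge0$ be the supremum of $c(\pi)-|\pi|/(32\ell_\star)$ over walks ending at $i$, and put $\rho_i=(M\nu)^{2E_i}\ge1$. Appending an edge $(j,i)$ to a walk shows that $\rho_i\ge e^{-\eta}\rho_j$. If this edge is cut, it shows that
$$\rho_i\ge(M\nu)^2e^{-\eta}\rho_j\ge K\rho_j. \tag{3}$$
Define $\underline X_B=\{\|x_i\|\le K\rho_i\text{ for }i\in B\}$ and $\underline W_B=\prod_{B'\in N(B)}\underline X_{B'}$. It remains to check that these pairs are contracts.

Take a trajectory of $B$ from the initial set with input in $\underline W_B$, and extend it by $x_j=0$ for $j\notin B$. The extension solves $\dot x=F(x)+u$ for a continuous $u$. For $i\in B$, $\|u_i\|$ is at most the largest $\|w_j\|$ over cut edges $(j,i)$. For $i\notin B$, it is at most the largest $\|x_j\|$ over cut edges $(j,i)$ with $j\in B$.

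By (3), $\|u_i\|\le\rho_i$ for all $i$ as long as $x_B\in\underline X_B$. By Lemma 1, $x_B$ never reaches the boundary of $\underline X_B$. The bound follows from $K\le(M\nu)^2$. ∎

### B. Lower bounds for arbitrary contracts

A contract records the values that a neighbor can take, but forgets how they are related in time. In the networks below, each node observes its parents and amplifies the observer error. In the true network this error decays. Across a cut, the contract allows it to persist.

For scalars $a_j$, write $\bar a_i=\Delta^{-1}\sum_{j\in N(i)}a_j$. Given compatible contracts, let $\mathcal R_B\subseteq\underline X_B$ be the set of states that $B$ reaches from its initial set under continuous inputs in $\underline W_B$. This set is path-connected and contains the unit cube. Every continuous input in $\prod_{B'\in N(B)}\mathcal R_{B'}$ is admissible for $B$.

**Proposition 2.** Let $M\ge125$ and $\nu\ge(360\Delta)^{3/2}$. On every graph satisfying Assumption 1 there is an $(M,\nu)$-network, with the same piecewise linear law at all nodes, such that every grouping satisfies
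$$R(F,P)\ge(M\nu)^{\frac13\operatorname{ex}_P(\ell_\star/15)}.$$

*Proof.* Let $\lambda=5/\nu\le1/4$, and choose $m\ge1$ with $5^{m+2}\le M<5^{m+3}$. Node $i$ has the dynamics
$$\begin{aligned}
\dot a_i&=-a_i+b_i,\qquad \dot z_i=-z_i+\bar b_i,\\
\dot p_{i,l}&=-p_{i,l}+2p_{i,l-1}\quad(1\le l\le m),\qquad p_{i,0}:=(z_i-\bar a_i)^+,\\
\dot b_i&=-\lambda b_i+\max_{j\in N(i)}(b_j-b_i)^++p_{i,m},
\end{aligned}$$
where an empty maximum is zero. The right-hand side is $5$-Lipschitz.

*Stability.* Add a disturbance with $\|u\|\le r_1$, and let $r_0=\|x(0)\|$. Put $\psi=r_0e^{-t/2}+r_1$ and $\phi=r_0e^{-\lambda t}+r_1/\lambda\ge\psi$. The error $\epsilon_i=z_i-\bar a_i$ obeys $\dot\epsilon_i=-\epsilon_i$ up to a disturbance of size $2r_1$, so $|\epsilon_i|\le2\psi$. A bound $|p_{i,l-1}|\le C\psi$ implies $|p_{i,l}|\le(4C+1)\psi$. Hence $|p_{i,l}|\le2\cdot5^l\psi$.

The maximum term in $\dot b_i$ vanishes where $b_i=\|b\|$ and is nonnegative where $b_i=-\|b\|$. The upper right derivative of $\|b\|$ is therefore at most $-\lambda\|b\|+2\cdot5^m\psi+r_1$. Integration gives $\|b\|\le9\cdot5^m\phi$, and then $|a_i|,|z_i|\le19\cdot5^m\phi$. All coordinates are at most $M\phi$ in absolute value, which proves (2).

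*Amplification at a cut.* We use an elementary fact. Suppose that $\dot\zeta=-\zeta+f$ with $f\ge0$, and that eventually $f\ge\gamma\ge0$ on alternate intervals of length $\ln2$. Comparison with the periodic response to a square wave gives $\liminf\zeta\ge\gamma/3$.

Fix compatible contracts. For $j\in B'$, let $\sigma_j\ge1$ be the supremum of $b_j$ over states in $\mathcal R_{B'}$ whose $b$-coordinates are all nonnegative. Let $\xi$ be such a state, and let $(j,i)$ be a cut edge into a group $B$. Start $B$ at zero. Let $w_{B'}$ alternate between $\xi$ and $0$ on intervals of length $\ln2$, and set the other inputs to zero. From the zero state, all $p$- and $b$-coordinates of $B$ stay nonnegative under any input.

Put
$$\zeta=z_i-\Delta^{-1}\sum_{j'\in N(i)\cap B}a_{j'}.$$
Then $\dot\zeta=-\zeta+f$, where $f$ alternates between a number $\beta\ge b_j(\xi)/\Delta$ and $0$. Thus $\liminf\zeta\ge\beta/3$. While the input is zero we have $p_{i,0}=\zeta$, so the same fact gives $\liminf p_{i,1}\ge2\beta/9$. Consequently $\liminf p_{i,m}\ge2^m\beta/9$, and
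$$\liminf b_i\ge g\,b_j(\xi),\qquad g:=\frac{2^m}{9\Delta\lambda}\ge\frac{M^{2/5}\nu}{360\Delta}\ge(M\nu)^{1/3}. \tag{4}$$

Along an edge $(i_1,i_2)$ inside $B$ we have $\dot b_{i_2}\ge-(1+\lambda)b_{i_2}+b_{i_1}$. Hence $\liminf b_{i_2}\ge e^{-\lambda}\liminf b_{i_1}$.

On a finite horizon, each jump of the input can be replaced by a fast traversal of a path from $0$ to $\xi$ in $\mathcal R_{B'}$. This makes the input admissible and changes the trajectory arbitrarily little. So if the cut edge is followed by $q$ uncut edges ending at $i'$, then $\sigma_{i'}\ge ge^{-\lambda q}\sigma_j$. Iteration along a walk gives $R(F,P)\ge g^{c(\pi)}e^{-5|\pi|/\nu}$. Taking the supremum over $\pi$ proves the claim. ∎

The obstruction also occurs for linear subsystems with three states.

**Proposition 3.** Under Assumption 1, let $\ell>0$ and $\kappa=1+(4\Delta)^\ell$. The network
$$\dot a_i=-a_i+b_i,\qquad\dot z_i=-z_i+\bar b_i,\qquad\dot b_i=-b_i+\tfrac12\bar b_i+\kappa(z_i-\bar a_i) \tag{5}$$
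is an $(M,\nu)$-network with $M,\nu$ depending only on $\kappa$. Every grouping satisfies $R(F,P)\ge(4\Delta)^{\ell\operatorname{ex}_P(\ell)}$.

*Proof.* The errors $z_i-\bar a_i$ decay at rate $1$. They drive the $b$-system, which contracts in the maximum norm at rate $1/2$ and in turn drives the stable filters $a$ and $z$. This cascade proves the first claim.

Write the group dynamics as $\dot x_B=A_Bx_B+\sum_{B'}A_{BB'}w_{B'}$. The matrix $A_B$ is Hurwitz, since it describes (5) on an induced subgraph.

Let a walk $\pi$ pass through groups $B_0,\dots,B_c$ in turn, where $c=c(\pi)$. Let $s_h=h\bmod2$, let $\xi_0$ be the all-ones state of $B_0$, and put
$$\xi_h=(s_hI-A_{B_h})^{-1}A_{B_hB_{h-1}}\xi_{h-1}.$$
Fix compatible contracts, and suppose that a segment $[-\xi,\xi]$ lies in $\mathcal R_{B_{h-1}}$. Start $B_h$ at zero and apply the inputs $\theta e^{s_h(t-T)}\xi$ on $[0,T]$, with $|\theta|\le1$ and all other inputs zero. This shows that $\mathcal R_{B_h}$ contains the image of the segment under
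$$\int_0^Te^{(A_{B_h}-s_hI)t}\,dt\;A_{B_hB_{h-1}}.$$
Composing these maps and letting $T\to\infty$ gives $R(F,P)\ge\|\xi_c\|$.

The coordinates of $\xi_h$ satisfy $b_i=(1+s_h)a_i$. For $h\ge1$ and $i\in B_h$, put $\beta_i=\Delta^{-1}\sum_{j\in N(i)\cap B_{h-1}}b_j(\xi_{h-1})$. The equations defining $\xi_h$ give
$$z_i-\bar a_i=\Big(\frac1{1+s_h}-\frac1{1+s_{h-1}}\Big)\beta_i=\pm\frac{\beta_i}2,\qquad
(1+s_h)b_i=\frac1{2\Delta}\sum_{j\in N(i)\cap B_h}b_j+\frac{1\pm\kappa}2\beta_i,$$
where the sign depends only on $h$. By induction and the Neumann series, the $b$-coordinates of each $\xi_h$ have a common sign. Hence $|b|$ is multiplied by at least $(\kappa-1)/(4\Delta)$ along each cut edge of $\pi$, and by at least $1/(4\Delta)$ along each uncut edge. Therefore $\|\xi_c\|\ge(4\Delta)^{\ell c(\pi)-|\pi|}$. ∎

### C. Choice of the groups

#### 1) General connectivity graphs

For a family $\mathscr G$, let $k(\ell)$ be the least $k$ for which there is $C<\infty$ such that every graph in $\mathscr G$ has a $k$-grouping with $\operatorname{ex}_P(\ell)\le C$. If no $k$ works, set $k(\ell)=\infty$. This quantity involves no dynamics.

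**Proposition 4.** Under Assumption 1, the following are equivalent.

1. $k^\star(M,\nu)<\infty$ for all $M,\nu$.
2. For every $\kappa>2$ there are finite $k,R$ such that, on every graph in $\mathscr G$, the network (5) has a $k$-grouping with $R(F,P)\le R$.
3. $k(\ell)<\infty$ for every $\ell>0$.

Moreover, for $M\ge125$ and $\nu\ge(360\Delta)^{3/2}$,
$$k(\ell_\star/15)\le k^\star(M,\nu)\le k(32\ell_\star). \tag{6}$$

*Proof.* The two claims of Proposition 3 give 1) ⇒ 2) and 2) ⇒ 3). Proposition 1, with $\nu$ increased to $20$ if necessary, gives 3) ⇒ 1). Propositions 2 and 1 give the two sides of (6). ∎

#### 2) Periodic lattices

A *unit cell* is a finite directed multigraph $Q$, possibly with loops, whose edges have displacements $\delta(e)\in\mathbb Z^d$. Its *lattice* $\tilde Q$ has nodes $(\alpha,y)$, with $\alpha$ a vertex of $Q$ and $y\in\mathbb Z^d$. Each edge $e:\alpha\to\alpha'$ gives the edges $(\alpha,y)\to(\alpha',y+\delta(e))$. We assume that $\tilde Q$ has no loops or parallel edges, and let $\mathscr G$ consist of its finite induced subgraphs.

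A *circulation* is an edge vector $f$ with equal inflow and outflow at each vertex. Its displacement is $\sum_ef_e\delta(e)$. For a strongly connected $H\subseteq Q$, let $H'$ keep all vertices of $H$ and those edges used by some nonnegative circulation on $H$ of zero displacement. Every edge of $H'$ lies on a cycle of $H'$.

Following [14], [15], set $H^{(1)}=H$ and obtain $H^{(j+1)}$ by replacing each strong component $J$ of $H^{(j)}$ with $J'$. Let $V_j(H)\subseteq\mathbb R^d$ be the span of the displacements of closed walks in $H^{(j)}$. Define
$$D(H)=\sum_{j\ge1}\dim V_j(H),\qquad D=\max\{D(H):H\text{ a strong component of }Q\}.$$
The sequence $H^{(j)}$ stabilizes, so finitely many linear programs and rank computations determine $D$.

**Proposition 5.** We have $D=\infty$ if and only if $\tilde Q$ has an infinite strong component. For all $M\ge125$ and all $\nu$ above a threshold depending on $Q$, the following hold.

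1. If $D=\infty$, then $k^\star(M,\nu)=\infty$.
2. If $D<\infty$, then
$$k^\star(M,\nu)=\Theta\big((\nu\ln(M\nu))^D\big),$$
and groups of this order of size certify a radius $(M\nu)^{O(1)}$.

The implied constants depend only on $Q$.

The proof uses two facts about a strongly connected $H$.

**(F1)** *If a linear functional $\varphi$ vanishes on $V_1(H)$, then $\varphi(y)$ varies by $O(1)$ on each weak component of $\tilde H$.* Indeed, $\varphi\circ\delta$ sums to zero on closed walks, so it is a difference of vertex potentials.

**(F2)** *There is a function $\tau(\alpha,y)=\chi(y)+c_\alpha$, with $\chi$ linear, that is constant along edges over $H'$ and increases by at least $1$ along the other edges of $\tilde H$.* To see this, let $\mathcal L$ be the space of circulations of zero displacement. Its orthogonal complement consists of the increment vectors of functions of this form. Tucker's theorem [19] states that, for any subspace $\mathcal L$, there are nonnegative $f\in\mathcal L$ and $g\in\mathcal L^\perp$ with $f+g$ strictly positive. Here $g$ vanishes on $H'$ by orthogonality. It is positive elsewhere because $f$ vanishes there. Rescale $g$.

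If $D(H)<\infty$, fix a basis $v_1,\dots,v_d$ of $\mathbb R^d$ and integers $j_s\ge0$ such that $V_j(H)=\operatorname{span}\{v_s:j_s\ge j\}$. For $j_s\ge1$, we can take $v_s$ to be the displacement of a closed walk in $H^{(j_s)}$. Then $\sum_sj_s=D(H)$. Let $\varphi_1,\dots,\varphi_d$ be the dual basis.

**Lemma 2.** Let $H$ be strongly connected with $D(H)<\infty$. For every $\ell\ge1$ there is a grouping of $\tilde H$ such that:

(i) each walk of length at most $\ell$ has $O(1)$ cut edges;

(ii) for each $j\ge0$ and each linear $\varphi$ vanishing on $V_{j+1}(H)$, the value $\varphi(y)$ varies by $O(\ell^j)$ on each group.

The constants depend only on $H$ and $\varphi$. In particular, each group has $O(\ell^{D(H)})$ nodes.

*Proof.* We use induction on the number of edges. If $V_1(H)=0$, take the weak components and apply (F1). Otherwise $H'\ne H$, since $D(H)<\infty$. Each strong component $J$ of $H'$ satisfies $V_j(J)\subseteq V_{j+1}(H)$, so the induction hypothesis applies to it. The resulting groupings together form a grouping $P'$ of the nodes of $\tilde H$.

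Choose a representative in each group of $P'$, and let $\hat y(i)$ be the position of the representative of node $i$. For $j_s\ge1$, put
$$h_s(i)=\varphi_s(\hat y(i))/\ell^{\,j_s-1}.$$
The functional $\varphi_s$ vanishes on every $V_{j_s}(J)$, so it varies by $O(\ell^{j_s-1})$ on each group of $P'$. Thus $h_s$ is constant on these groups and changes by $O(1)$ along each edge of $\tilde H$. By (i) for $P'$, there is a constant $A$ that bounds the variation of $h_s$ along every edge and along every walk over $H'$ of length at most $\ell$.

Define $f_0=\tau$, and $f_s=h_s+(3A+1)\tau$ for $j_s\ge1$. Cut an edge when some $\lfloor f_s/\ell\rfloor$ differs at its ends. The groups are the weak components of the remaining graph.

On a group, each $f_s$ varies by less than $\ell$. Hence $h_s$ varies by $O(\ell)$, and $\varphi_s(y)$ by $O(\ell^{j_s})$. For $j_s=0$, the last bound is (F1). A functional vanishing on $V_{j+1}(H)$ is a combination of the $\varphi_s$ with $j_s\le j$. This proves (ii) and the size bound.

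For (i), split a walk of length at most $\ell$ into runs over $H'$, possibly single nodes, joined by edges that increase $\tau$. By the choice of the coefficient $3A+1$, every value of $f_s$ on a run exceeds every value on the preceding run. A given multiple of $\ell$ can therefore be crossed only within one run and on its two adjoining edges. Within the run, $f_s$ changes only on the $O(1)$ edges cut by $P'$. Finally, $f_s$ changes by $O(1)$ per edge, so only $O(1)$ multiples of $\ell$ are crossed. ∎

*Proof of Proposition 5.* By (6), it suffices to estimate $k(\ell)$ for large $\ell$.

*Upper bound.* Let $D<\infty$. Apply Lemma 2 with an integer $\ell'$ to each strong component of $Q$, and cut the edges between components. A walk uses a bounded number of the latter. So there is $C_0\ge1$, independent of $\ell'$, such that $c(\pi)\le C_0(|\pi|/\ell'+1)$ for all walks. Taking $\ell'=\lceil C_0\ell\rceil$ gives groups of size $O(\ell^D)$ with $\operatorname{ex}_P(\ell)\le C_0$. Both bounds pass to induced subgraphs, and Proposition 1 gives the stated radius.

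*A random grouping.* For the lower bounds, suppose that $k=k(\ell)$ is finite, with constant $C$. Let $\Omega$ be the set of markings of the edges of $\tilde Q$ such that:

- deleting the marked edges leaves weak components with at most $k$ nodes;
- every walk $\pi$ traverses marked edges at most $|\pi|/\ell+C$ times.

This set is compact in the product topology and translation invariant. A diagonal argument over growing boxes shows that it is nonempty. Averaging translates and taking a weak limit gives a translation-invariant probability measure on $\Omega$. Let $\mu_e$ be the probability that a given copy of $e$ is marked.

*Deep edges are rarely marked.* Let $H$ be a strong component of $Q$ and fix $j$. We claim that
$$\mu_e=O(\ell^{-j})\qquad\text{for every edge }e\text{ of }H^{(j)}, \tag{7}$$
with a constant independent of $k$ and $C$.

For $r\le j$, let $H_r$ be the strong component of $H^{(r)}$ that contains $e$. Choose a closed walk $\gamma_r$ in $H_r$ that uses $e$ and visits every vertex of $H_r$. Let $\delta_r$ be its displacement, and identify $\gamma_r$ with its vector of edge counts. Let $\omega_r$ be a nonnegative integer circulation of zero displacement whose support is the edge set of $H_r'$. It exists because the defining equations are rational. For $n\in\mathbb Z^j$, let $e_n$ be the copy of $e$ with tail at position $\sum_rn_r\delta_r$.

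Suppose that $n$ precedes $n'$ lexicographically, with first difference at index $r$. For $l>r$, the walk $\gamma_l$ lies in $H_r'$. Hence, for some integer $t=O(\|n'-n\|_1)$, the circulation
$$\sum_{l\ge r}(n'_l-n_l)\gamma_l+t\,\omega_r$$
is entrywise at least $\gamma_r$. It is supported in $H_r$, and $\gamma_r$ visits all of $H_r$, so it has an Euler tour starting with $e$. This tour lifts to a walk that starts with $e_n$ and ends at the tail of $e_{n'}$. Its length is at most $A\|n'-n\|_1$, where $A$ depends only on $Q$ and $j$.

Let $X$ count the indices $n\in\{0,\dots,T\}\times\{0,\dots,q-1\}^{j-1}$ for which $e_n$ is marked. Joining these edges in lexicographic order gives a walk of length at most $A(T+jqX)+1$. Therefore
$$X\le\big(A(T+jqX)+1\big)/\ell+C.$$
With $q=\lfloor\ell/(2Aj)\rfloor$, this yields $X\le2(AT+1)/\ell+2C$. Take expectations, divide by $T+1$ and let $T\to\infty$. We obtain $\mu_eq^{j-1}\le2A/\ell$, which proves (7).

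*Lower bound.* Let $D(H)=D<\infty$, and fix a vertex $\alpha$ of $H$. For $j_s\ge1$, we can join $(\alpha,y)$ to $(\alpha,y+n_sv_s)$, ignoring directions, as follows. Take a fixed path in $H$ to the closed walk defining $v_s$, repeat that walk $n_s$ times, and follow a translate of the fixed path backwards. By (7), this route contains a marked edge with probability $O(\ell^{-1}+n_s\ell^{-j_s})$.

Concatenate these routes over $s$. For a small constant $\varepsilon>0$ and large $\ell$, each node $(\alpha,\sum_{j_s\ge1}n_sv_s)$ with $0\le n_s\le\varepsilon\ell^{j_s}$ lies in the unmarked component of $(\alpha,0)$ with probability at least $1/2$. These nodes are distinct. The expected size of that component is thus at least $\frac12\varepsilon^d\ell^D$, and so is $k$.

*Infinite components.* If $D=\infty$, some stabilized graph has a strong component $J$ with $J'=J$ and $V_1(J)\ne0$. It carries a positive integer circulation of zero displacement. An Euler tour of this circulation lifts to closed walks of a fixed length $\ell_0$ through every edge of $\tilde J$. So the weak components of $\tilde J$ are strongly connected, and they are infinite because $V_1(J)\ne0$. Any member of $\Omega$ must mark one of their edges. Repeating a closed walk through that edge violates the walk condition when $\ell>\ell_0$. Hence $k(\ell)=\infty$ for $\ell>\ell_0$.

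Conversely, a closed walk of $\tilde Q$ projects to a circulation of zero displacement with strongly connected support. This support survives every step of the decomposition. If $D<\infty$, the lattices of the stabilized graphs have finite weak components by (F1). Every strong component of $\tilde Q$ is then finite. ∎

**Remark 1 (Loss in the radius).** One cannot in general certify the true radius $M$. By (4), a single cut edge can force $R(F,P)\ge M^{2/5}\nu/(360\Delta)$, however large the groups are. This is why (P2) asks only for a radius independent of the network size.

## IV. Examples

### A. Platoons and rings

The platoon in [1] is coupled along a directed chain. On directed chains and rings, consecutive groups of between $\lceil\ell\rceil$ and $2\lceil\ell\rceil$ nodes have $\operatorname{ex}_P(\ell)\le1$; shorter graphs form one group. Groups of fewer than $\ell$ nodes give unbounded excess on these families. Hence, in the range of (6), the optimal size is $\Theta(\nu\ln(M\nu))$, and groups of this order certify the radius $(M\nu)^4$.

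The rooms in [1] are coupled in both directions around a ring. On a connected graph with two-way edges, any grouping with at least two groups cuts both edges of some 2-cycle. Thus $\operatorname{ex}_P(\ell)=\infty$ for every $\ell>1$.

For instance, take (5) on a two-way ring with $\Delta=2$ and $\kappa=10$, which corresponds to $\ell=\log_89>1$. This homogeneous linear system is safe with a radius independent of the number of nodes. By Proposition 3, *no partition into two or more groups admits bounded compatible contracts.*

### B. A cross-flow lattice

Suppose that the unit cell has one vertex and a finite set $S$ of displacements. Then $D=\dim\operatorname{span}S$ if $0\notin\operatorname{conv}S$, and $D=\infty$ otherwise. So bounded groups suffice exactly when all couplings point into an open half-space.

With larger cells, $D$ can exceed $d$. Orient the vertical edges of the square grid upward, and its rows alternately right and left, as in a multi-pass heat exchanger. The cell has two vertices, with loops of displacements $(1,0)$ and $(-1,0)$, joined by a 2-cycle of displacement $(0,1)$. Here $H^{(2)}$ consists of the two loops and $H^{(3)}$ has no edges. Thus $D=2+1=3$. This planar acyclic lattice needs groups of size $\Theta((\nu\ln(M\nu))^3)$.

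### C. An acyclic family on which grouping fails

Every acyclic periodic lattice has $D<\infty$. Without periodicity, acyclicity is not enough.

For each vertex $t$ of a complete binary tree of depth $n$, create nodes $t^1\to t^2\to t^3$. If $t$ has children $t_0,t_1$, add the edges
$$t^1\to t_0^1,\qquad t_0^3\to t^2,\qquad t^2\to t_1^1,\qquad t_1^3\to t^3.$$
This graph is acyclic and series-parallel, with in-degrees at most $2$.

Fix a $k$-grouping with $k<n$. Call a non-leaf $t$ *broken* if one of $t^1\to t^2$, $t^1\to t_0^1$, $t^2\to t_1^1$ is cut. Every root-to-leaf branch has a broken vertex at a depth from $n-k$ to $n-1$, since otherwise $k+1$ nodes would share a group. Let $Z$ consist of the first such vertex on each branch. Then $|Z|\ge2^{n-k}$. The vertices of $Z$, their ancestors and their children number $4|Z|-1$.

A depth-first walk within this subtree can use a cut edge at every vertex of $Z$, and has length at most $16|Z|$. Hence $\operatorname{ex}_P(32)\ge2^{n-k-1}$. By Proposition 3, one fixed linear law gives uniformly stable networks whose certified radius, for every fixed $k$, grows exponentially in the number of nodes.

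## V. Conclusions

For Lipschitz, exponentially input-to-state stable networks of bounded in-degree, the worst-case effect of merging subsystems is governed by how often directed walks change group. This gives a criterion for bounded groups to certify a size-independent bound, and the optimal order of the group size on every periodic lattice.

The results concern disjoint groups and time-invariant set contracts, and particular networks can need much smaller groups. The sharp lower bound uses piecewise linear subsystems with $O(\ln M)$ states; for linear subsystems we have shown only that the qualitative criterion is the same. We have not bounded the degree of sum-of-squares certificates for the contracts of Proposition 1.

## References

[1] X. Tan, A. Papachristodoulou and D. V. Dimarogonas, "A contract negotiation scheme for safety verification of interconnected systems," arXiv:2311.03164, 2023.

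[2] S. Prajna and A. Jadbabaie, "Safety verification of hybrid systems using barrier certificates," *HSCC*, 2004.

[3] A. Saoud, A. Girard and L. Fribourg, "Assume-guarantee contracts for continuous-time systems," *Automatica*, vol. 134, 2021.

[4] K. Ghasemi, S. Sadraddini and C. Belta, "Compositional synthesis via a convex parameterization of assume-guarantee contracts," *HSCC*, 2020.

[5] J. Anderson and A. Papachristodoulou, "A decomposition technique for nonlinear dynamical system analysis," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[6] S. Dashkovskiy and M. Kosmykov, "Reduction of the small gain condition for large-scale interconnections," arXiv:1206.6696, 2012.

[7] K. Kanno, K. Hoshino and T. Hatanaka, "Contract-based decomposition of temporal logic specifications for networked systems under arbitrary partitions," arXiv:2609.23579, 2026.

[8] B. Rathnayake and S. Geng, "Cluster-based distributed small-signal stability certificates for grid-forming inverter networks," arXiv:2607.16985, 2026.

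[9] O. Cherkaoui Dekkaki, S. Belamfedel Alaoui, O. Reynaud, M. Maghenem, A. Iovine and A. Saoud, "Invariance is compositional for continuous-time systems: From sleekness to Lebesgue density," arXiv:2609.36539, 2026.

[10] N. Noroozi, A. Mironchenko and F. R. Wirth, "A relaxed small-gain theorem for infinite networks," arXiv:2011.10876, 2020.

[11] G. Elek, "The combinatorial cost," *Enseign. Math.*, vol. 53, 2007.

[12] E. Csóka and Ł. Grabowski, "On directed analogues of expander and hyperfinite graph sequences," arXiv:2008.08680, 2020.

[13] A. Filtser, "Scattering and sparse partitions, and their applications," *ICALP*, 2020.

[14] R. M. Karp, R. E. Miller and S. Winograd, "The organization of computations for uniform recurrence equations," *J. ACM*, vol. 14, 1967.

[15] S. R. Kosaraju and G. F. Sullivan, "Detecting cycles in dynamic graphs in polynomial time," *STOC*, 1988.

[16] F. Irigoin and R. Triolet, "Supernode partitioning," *POPL*, 1988.

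[17] C. Marchioro, A. Pellegrinotti, M. Pulvirenti and L. Triolo, "Velocity of a perturbation in infinite lattice systems," *J. Stat. Phys.*, vol. 19, 1978.

[18] B. Besselink and S. Knorn, "Scalable input-to-state stability for performance analysis of large-scale networks," *IEEE Control Syst. Lett.*, vol. 2, 2018.

[19] A. W. Tucker, "Dual systems of homogeneous linear relations," in *Linear Inequalities and Related Systems*, Princeton University Press, 1956.
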